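# Subpolynomial Approximation for Unique Games of Constant Value over Any Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized polynomial time algorithm that, on a unique game with $n$ variables and value $1-\gamma\ge 1/2$, satisfies an $\Omega(2^{-O(\gamma\sqrt{\log n})})$ fraction of the constraints, regardless of the alphabet size $k$. The earlier guarantees are $n^{-O(\gamma)}$ (Trevisan) and roughly $k^{-\gamma/(2-\gamma)}$ (Charikar, Makarychev and Makarychev). Both are polynomially small when $\gamma$ is constant and $k=n^{\Omega(1)}$. On a game of value $\nu\le 1/2$ we satisfy a $2^{-O(\sqrt{\log(1/\nu)\log(n/\nu)})}$ fraction, which is $n^{-o(1)}$ whenever $\nu=n^{-o(1)}$.

For linear constraints over a finite field we reach the same bounds in time polynomial in the number of constraints and in $\log k$. We also give an algorithm for $d$-to-$d$ games that need not be satisfiable.

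## 1. Introduction

A *unique game* [FL92] consists of a set $V$ of $n\ge2$ variables, an alphabet $S$ of size $k$, and $m$ constraints $v=f_e(u)$, where $u\ne v$ are variables and $f_e$ permutes $S$. The constraints are the edges of a multigraph $G=(V,E)$. The *value* of the game is the largest fraction of constraints that one assignment satisfies. For instance, over $S=\mathbb Z_3$ the game

$$v_2=v_1+1,\qquad v_3=v_2+1,\qquad v_3=v_1$$

has value $2/3$: any two of the equations can be solved, and they contradict the third.

Khot [Kho02] conjectured that, for every constant $\gamma>0$ and a large enough constant alphabet, it is NP-hard to tell value $1-\gamma$ from value $\gamma$. A proof was recently announced [Ope26]. We ask how small the soundness can be as a function of $n$ when the alphabet is unrestricted.

The main theorem of Trevisan [Tre05] is that a $1-\varepsilon$ fraction of the constraints can be satisfied if the value is at least $1-c\varepsilon^3/\log m$. The same algorithm satisfies an $n^{-O(\gamma)}$ fraction in a game of value $1-\gamma$. Later polynomial time algorithms satisfy the following fractions in such a game:

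- $1-O(\gamma\log n)$, by Gupta and Talwar [GT06];
- $1-O(\sqrt{\gamma\log k})$, and also roughly $k^{-\gamma/(2-\gamma)}$, by Charikar, Makarychev and Makarychev [CMM06a];
- $1-O(\gamma\sqrt{\log n\log k})$, by Chlamtac, Makarychev and Makarychev [CMM06b].

Arora, Barak and Steurer [ABS10], and Steurer [Ste10] for $d$-to-1 games, do better in subexponential time. For constant $\gamma$ and $k=n^{\Omega(1)}$, all the polynomial time guarantees that we know of are polynomially small.

In a *$d$-to-$d$ game* each constraint is a binary relation on $S$ in which a value of either variable is compatible with at most $d$ values of the other. Trevisan satisfies a $2^{-O(\sqrt{\log m\log d})}$ fraction of the constraints of such a game, provided that it is satisfiable.

### 1.1. Our Results

We improve Trevisan's trade-off from polynomial to subpolynomial, and extend it to games of small value.

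**Theorem 1** *There are constants $c,C>0$ and a randomized algorithm, running in time polynomial in $m$ and $k$, that takes a unique game and a lower bound on its value and has the following guarantees with high probability.*

1. *If the value is at least $1-\gamma$, with $0\le\gamma\le 1/2$, it satisfies at least a $c\cdot 2^{-C\gamma\sqrt{\log n}}$ fraction of the constraints.*
2. *If the value is at least $\nu$, with $0<\nu\le 1/2$, it satisfies at least a $2^{-C\sqrt{\log(1/\nu)\log(n/\nu)}}$ fraction.*
3. *If the value is at least $1-c\varepsilon^2/\sqrt{\log n}$, with $0<\varepsilon<1$, it satisfies at least a $1-\varepsilon$ fraction.*

Parts 1 and 2 are our main contribution. Part 1 replaces the factor $\min\{\log n,\log k\}$ in the exponent of the known bounds by $\sqrt{\log n}$, and so it is an improvement when $\log k\gg\sqrt{\log n}$. Part 3 is the high-value end of the same analysis. Its hypothesis is weaker than Trevisan's, and it is weaker than that of [GT06] when $\varepsilon\gg1/\sqrt{\log n}$.

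The dependence of the running time on the alphabet can be reduced. A game is *linear* if $S$ is a finite field and each constraint has the form $v=au+b$ with $a\neq0$.

**Theorem 2** *For linear unique games, all three guarantees of Theorem 1 can be achieved in randomized time polynomial in $m$ and $\log k$. For general unique games they can be achieved in randomized time $k\cdot\mathrm{poly}(m,\log k)$.*

For linear games, the algorithm of [Tre05] with this running time requires value $1-O(\varepsilon^2/\log m)$. Our last result removes the assumption of satisfiability for $d$-to-$d$ games.

**Theorem 3** *There is a randomized algorithm, running in time polynomial in $m$ and $k$, that on a $d$-to-$d$ game of value at least $\nu>0$, with $d\ge2$, satisfies with high probability at least a $2^{-O(\sqrt{\log(d/\nu)\log(nd/\nu)})}$ fraction of the constraints.*

### 1.2. Overview of the Algorithms

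**General games.** We repeatedly find a partial assignment that satisfies many of the constraints it touches. Write the value as $e^{-\delta}$. A semidefinite program (SDP) gives us a distribution on labelled edges. We call such a distribution nice if the entropy $\ell$ of a label, given its variable, is small. A nice distribution can be rounded by guessing labels, which loses a factor $e^{-\ell}$. If $\delta$ is small it can also be rounded with a Gaussian, which loses only $e^{-O(\delta(\ell+1))}$.

The new step makes any distribution nice. Among random closed walks of length $t$ whose every step has the given distribution, we take one of maximum entropy and condition on its starting point. This loses a factor $e^{-O(\delta+(\log n)/t)}$ and leaves label entropy $O(\delta t+1)$. It also preserves the average quality of the SDP vectors, so the losses of the two stages add in the exponent. Balancing $(\log n)/t$ against $\delta^2t$ gives $\delta\sqrt{\log n}$, and balancing it against $\delta t$ gives $\sqrt{\delta\log n}$.

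**Linear and $d$-to-$d$ games.** For linear games, random walks produce a polynomial number of labels on which the SDP still has a good solution. A $d$-to-$d$ constraint is split into $d$ partial bijections.

**Borrowed ideas.** Traces of powers of the label-extended graph were used for unique games in [ABS10, Ste10]. Gaussian reweighting follows Barak et al. [BHH+08] and [CMM06a]. Lemma 4 is the Cheeger inequality for nearly perfect expansion, as in [Ste10, DS14]. Claim 10 is essentially King's argument for entanglement breaking channels [Kin03]. Conditionally independent resampling is a standard device in entropy proofs of homomorphism inequalities [KR11]. Lemma 13 adapts the random walk analyses of [KL12, OT12], and the use of fixed points in Section 4 comes from [Tre05].

### 1.3. Weights and Numerical Precision

Our guarantees depend on $n$ and not on $m$, so polynomially bounded integer weights can be simulated at no loss by repeating constraints. Convex programs are solved approximately, over the rationals, by the ellipsoid method [GLS88], and the proofs allow for the error. Failure probabilities are reduced by repeating a step and keeping the best outcome. We do not optimize constants.

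### 1.4. Implications of Our Results

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, unique games and 2-to-1 games with constant completeness are not NP-hard with soundness $2^{-\omega(\sqrt{\log n})}$, over any alphabet. Polynomially small soundness is ruled out even for completeness $n^{-o(1)}$.

Feige and Reichman [FR04] prove hardness of approximation within $2^{(\log m)^{.99}}$, using games of very small value. By Theorem 1 this feature is necessary: such a gap can be decided in randomized polynomial time unless the completeness is $2^{-\Omega((\log m)^{.98})}$.

We do not prove a matching lower bound for any of our results.

## 2. Decomposing a Game into Pieces

From now on $f_e$ may be a partial injection, and the constraint is violated where $f_e$ is undefined. We discard isolated variables and write $d_u$ for the degree of $u$. Each constraint gives two opposite *arcs*, carrying inverse maps.

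A *state* is a pair $x=(u,i)\in V\times S$, and we put $d_x=d_u$. If $e$ is an arc from $u$ to $v$ and $f_e(i)$ is defined, then $(e,i)$ is a *link* from $(u,i)$ to $(v,f_e(i))$. Every link has a reverse link. For a nonnegative function $F$ on states, let

$$N(F)=\sum_x d_xF(x)^2,\qquad Q(F)=\sum_{\text{links }x\to y}F(x)F(y).$$

At most $d_x$ links leave $x$ and at most $d_x$ enter it, so $Q(F)\le N(F)$. We call $F$ *single-valued* if it is positive on at most one state of each variable. For the indicator of an assignment, $Q/N$ is the fraction of satisfied constraints.

A partial assignment *touches* a constraint if it assigns at least one of its two variables.

**Lemma 4** *Given a single-valued $F\neq0$ with $Q(F)\ge e^{-\mu}N(F)$, we can find in polynomial time a nonempty partial assignment that satisfies at least a $\max\{e^{-2\mu}/4,\ 1-\sqrt{8\mu}\}$ fraction of the constraints it touches.*

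PROOF: Write $N,Q$ for $N(F),Q(F)$. Let $M_0$ and $M_1$ be the sums over links of $\min\{F(x)^2,F(y)^2\}$ and $\max\{F(x)^2,F(y)^2\}$. Then $M_0+M_1\le2N$, and Cauchy–Schwarz gives $Q^2\le M_0M_1\le M_0(2N-M_0)$. Hence $M_0\ge(1-\alpha)N$, where $\alpha=\sqrt{1-e^{-2\mu}}$.

For $\theta>0$, the states with $F(x)^2>\theta$ form a partial assignment. Let $w_\theta$ be its total degree and $s_\theta$ the number of constraints it satisfies. Since $\int w_\theta\,d\theta=N$ and $\int2s_\theta\,d\theta=M_0$, some nonempty level set has $2s_\theta\ge(1-\alpha)w_\theta$. It touches at most $w_\theta-s_\theta$ constraints, so it satisfies at least a $\frac{1-\alpha}{1+\alpha}$ fraction of them. This is at least $(1-\alpha^2)/4$ and at least $1-2\alpha$. □

Fix $L=1+\ln n$ and define

$$\lambda(\delta)=\delta+\sqrt L\cdot\min\{\delta,\sqrt\delta\}.$$

Note that $\lambda(a\delta)\le a\lambda(\delta)$ for $a\ge1$. A *piece finder* is an algorithm that, given $\delta>0$ and a game of value at least $e^{-\delta}$, returns a single-valued $F\ne0$ with $Q(F)\ge e^{-C_0\lambda(\delta)}N(F)$. Here $C_0$ is an absolute constant.

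**Lemma 5** *Each guarantee of Theorem 1 can be achieved with at most $m$ calls to a piece finder. The calls are made on subgames of the input, with $1/\delta$ and $e^{\delta}$ bounded by a polynomial in $m$.*

PROOF: In each round we call the piece finder on the remaining game and apply Lemma 4. We fix the values it assigns, and delete those variables and all touched constraints. Variables left at the end get arbitrary values.

*Parts 1 and 2.* We may assume $\gamma\ge1/(2m)$, which changes the bound by a constant factor. We may also assume $\nu\ge1/(2m)$, because a positive value is at least $1/m$. In both cases write the promised value as $\nu=e^{-\delta}$.

Continue as long as the number $r$ of deleted constraints is at most $\nu m/2$. The remaining game then has value at least

$$\frac{\nu m-r}{m-r}\ge\frac{\nu}{2-\nu}\ge e^{-2\delta}.$$

So the number of satisfied constraints is at least

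$$\frac{\nu m}2\cdot\frac14e^{-2C_0\lambda(2\delta)}\ \ge\ \frac m8\,e^{-(4C_0+1)\lambda(\delta)}.$$

In part 1 we have $\lambda(\delta)=O(\gamma\sqrt{\log n})$. In part 2 we have $\lambda(\delta)=O(\sqrt{\log(1/\nu)\log(n/\nu)})$.

*Part 3.* We may assume $\varepsilon\ge1/(2m)$. Put $\gamma=c\varepsilon^2/\sqrt{\log n}$, and continue as long as $m'\ge2\gamma m$ constraints remain. The remaining game has value at least $1-\gamma m/m'\ge e^{-2\gamma m/m'}$. A round that leaves $m''$ constraints therefore gives up at most

$$(m'-m'')\sqrt{32C_0\gamma\sqrt L\cdot m/m'}$$

of them. The sum of $(m'-m'')/\sqrt{m'}$ over all rounds is at most $2\sqrt m$. The total loss is thus at most $2\gamma m+O(\sqrt\gamma\,L^{1/4})\,m$, which is at most $\varepsilon m$ for small enough $c$. □

## 3. The SDP-Based Algorithm for General Unique Games

We now construct a piece finder. We first describe the relaxation, then round it in the nice case, and then reduce the general case to the nice one. All entropies use natural logarithms.

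### 3.1. The Relaxation

Let $U$ be a set of states. In this section we consider only links with both ends in $U$. The relaxation has a vector $\mathbf z_x$ for each $x\in U$:

$$\begin{array}{ll}\max&\sum_{\text{links }x\to y}\langle\mathbf z_x,\mathbf z_y\rangle\\[2pt] \text{subject to}&\sum_xd_x\|\mathbf z_x\|^2=1,\\[2pt]&\langle\mathbf z_{u,i},\mathbf z_{u,i'}\rangle=0\quad\text{for all }u\text{ and }i\ne i'.\end{array}\tag{1}$$

Its optimum is at least $Q(F)/N(F)$ for every single-valued $F\neq0$ supported on $U$.

Fix a feasible solution. Drop the states with $\mathbf z_x=0$, and write $\mathbf x=\mathbf z_x/\|\mathbf z_x\|$. For a link $\xi$ from $x$ to $y$, put $\rho_\xi=\langle\mathbf x,\mathbf y\rangle$.

A *flow* is a probability distribution $\pi$ on the links with $\rho_\xi>0$ that is invariant under reversal. We denote a random link of $\pi$ by $\xi=(e,i)$, its tail by $x=(u,i)$, and its head by $y$. The states $x$ and $y$ have the same distribution. We write $\pi(x)$ and $\pi(u)$ for the marginals, put $p_x=\pi(x)/\pi(u)$, and ignore states with $\pi(x)=0$.

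We measure a flow by three nonnegative quantities:

$$D(\pi)=\mathbb E\ln d_u-H(e\mid x),\qquad K(\pi)=\mathbb E\ln(1/\rho_\xi),\qquad \ell(\pi)=H(i\mid u).$$

The first says how far the flow is from choosing arcs uniformly. The second says how much the vectors move along a link, and the third is the uncertainty of the labels.

**Lemma 6** *A solution of (1) of value at least $e^{-\delta}$ yields a flow with $D+K\le\delta$.*

PROOF: Let $\zeta\ge e^{-\delta}$ be the sum of the positive terms of the objective. On those links put $\pi(\xi)=\langle\mathbf z_x,\mathbf z_y\rangle/\zeta$. Since $x$ and $y$ have the same distribution,

$$D+K=\mathbb E\ln\frac{d_x\,\pi(\xi)}{\pi(x)\,\rho_\xi}=\mathbb E\ln\frac{d_x\|\mathbf z_x\|^2}{\pi(x)}-\ln\zeta.$$

The last expectation is at most $0$, by Jensen's inequality and the first constraint of (1). □

### 3.2. The Rounding Procedure: Flows with Small Label Entropy

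Given a flow, let $\psi(x)=\sqrt{\pi(x)/d_x}$. Then $N(\psi)=1$, and

$$\mathbb E_\pi\ln\frac{\psi(x)\psi(y)}{\pi(\xi)}=-D.\tag{2}$$

**Lemma 7** *Given a flow, we can find in polynomial time a single-valued $F\ne0$ with $Q(F)\ge e^{-D-\ell}N(F)$.*

PROOF: Independently for each $u$ with $\pi(u)>0$, choose a state $x$ of $u$ with probability $p_x$ and set $F(x)=\sqrt{\pi(u)/d_u}$. Set $F=0$ elsewhere. Then $N(F)=1$. By Jensen's inequality and (2),

$$\mathbb E\,Q(F)\ge\mathbb E_\pi\frac{\psi(x)\psi(y)\sqrt{p_xp_y}}{\pi(\xi)}\ge e^{-D-\ell}.$$

The method of conditional expectations finds such an $F$. □

When $K$ is small, the vectors give a better bound.

**Lemma 8** *Suppose that a flow has $K\le1/100$. Let $\sigma>0$ and $\Lambda>0$ satisfy $\sigma^2\ge\max\{10\ell,400\}$ and $\Lambda\ge D+\sigma^2K$, and put $\eta=e^{-1000\Lambda}$. A randomized polynomial time procedure outputs a single-valued $F$ that satisfies $Q(F)>\eta^2N(F)$ with probability at least $(\eta-\eta^2)^2e^{-4\sigma^2}/400$.*

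PROOF: Let $\mathbf g$ be a standard Gaussian vector. For $x=(u,i)$ define

$$\Psi(x)=\psi(x)\,e^{\sigma\langle\mathbf g,\mathbf x\rangle-\sigma^2},\qquad F(x)=\max\Big\{0,\ \Psi(x)-\tfrac1{\sqrt2}\|\Psi_u\|\Big\},$$

where $\Psi_u$ is the vector $(\Psi(u,i))_i$. Two coordinates of $\Psi_u$ cannot both exceed $\|\Psi_u\|/\sqrt2$, so $F$ is single-valued.

Completing the square shows that, for any states $x,y$ and any event $\mathcal A$,

$$\mathbb E[\Psi(x)\Psi(y)\mathbf 1_{\mathcal A}]=\psi(x)\psi(y)\,e^{-\sigma^2(1-\langle\mathbf x,\mathbf y\rangle)}\,\Pr\nolimits_{xy}[\mathcal A],\tag{3}$$

where under $\Pr_{xy}$ the mean of $\mathbf g$ is shifted to $\sigma(\mathbf x+\mathbf y)$. In particular, $\mathbb E\,N(F)\le\mathbb E\,N(\Psi)=1$.

Put $R_\xi=\psi(x)\psi(y)e^{-\sigma^2(1-\rho_\xi)}/\pi(\xi)$. From (2) and $1-\rho\le\ln(1/\rho)$ we get

$$\mathbb E_\pi\ln R_\xi\ge-\Lambda,\qquad \mathbb E_\pi R_\xi\le Q(\psi)\le1,\qquad \mathbb E\,Q(\Psi)\ge\mathbb E_\pi R_\xi\ge e^{-\Lambda}.\tag{4}$$

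*Dominant states.* Call $x$ *heavy* if $p_x\ge e^{-\sigma^2}$. By Markov's inequality applied to $\ln(1/p_x)$, heavy states have $\pi$-probability at least $0.9$.

Call $x$ *dominant* if the other states $x'$ of its variable satisfy $\sum_{x'}\Psi(x')^2\le\Psi(x)^2/8$. In that case $F(x)\ge\Psi(x)/4$. We claim that if $x$ is heavy and $\langle\mathbf x,\mathbf y\rangle\ge0.96$, then $\Pr_{xy}[x\text{ is dominant}]\ge0.9$.

Under $\Pr_{xy}$, we have $\langle\mathbf g,\mathbf x\rangle\ge1.96\sigma-2$ with probability at least $0.97$. Each $\mathbf x'$ is orthogonal to $\mathbf x$, so $\langle\mathbf x',\mathbf x+\mathbf y\rangle\le0.28$. Thus $\sum_{x'}p_{x'}e^{2\sigma\langle\mathbf g,\mathbf x'\rangle}$ has expectation at most $e^{2.56\sigma^2}$, and it is at most 20 times this bound with probability at least $0.95$. When both events occur,

$$\sum_{x'}\frac{\Psi(x')^2}{\Psi(x)^2}\le20\,e^{2.56\sigma^2+\sigma^2-3.92\sigma^2+4\sigma}\le\frac18,$$

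because $\sigma\ge20$. This proves the claim. Applying it with $y=x$ in (3) gives

$$\mathbb E\,N(F)\ge0.81/16\ge1/20.$$

*A bound for large $\Lambda$.* Let $\mathcal G$ be the set of links with two heavy ends and $\rho_\xi\ge0.96$. Then $\pi(\mathcal G)\ge1-0.2-25K\ge1/2$.

By (4) and $\ln R\le R$, we have $\mathbb E_\pi[\mathbf 1_{\mathcal G}\ln R_\xi]\ge-\Lambda-1$. Jensen's inequality, conditioned on $\mathcal G$, then gives $\mathbb E_\pi[\mathbf 1_{\mathcal G}R_\xi]\ge\frac12e^{-2\Lambda-2}$. For a link in $\mathcal G$, both ends are dominant with $\Pr_{xy}$-probability at least $0.8$. So by (3),

$$\mathbb E\,Q(F)\ge\frac{0.8}{16}\cdot\frac12e^{-2\Lambda-2}\ge e^{-2\Lambda-6}\;\mathbb E\,N(F).\tag{5}$$

*A bound for small $\Lambda$.* For a nonnegative vector $a$, let $\tau(a)=(a-\|a\|/\sqrt2)_+$, taken coordinatewise. This map is 2-Lipschitz. To see this, let $\|a\|\ge\|b\|$ and $b'=(b-\|a\|/\sqrt2)_+$. Then $\|\tau(a)-b'\|\le\|a-b\|$. Also $b'$ and $\tau(b)$ differ in at most one coordinate, and by at most $\|a\|-\|b\|$.

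For an arc $e$ from $u$ to $v$, place $F_u$ and $F_v$ in a common space by identifying label $i$ of $u$ with label $f_e(i)$ of $v$ and padding with zeros. Then

$$N(F)-Q(F)=\frac12\sum_{\text{arcs}}\|F_u-F_v\|^2,$$

and the same identity holds for $\Psi$. We have $F_u=\tau(\Psi_u)$, and $\tau$ commutes with permuting and padding coordinates. Therefore, by (4),

$$\mathbb E[N(F)-Q(F)]\le4\,\mathbb E[N(\Psi)-Q(\Psi)]\le4\Lambda\le80\Lambda\;\mathbb E\,N(F).\tag{6}$$

*Conclusion.* Use (6) if $\Lambda\le1/160$ and (5) otherwise. In both cases $\mathbb E\,Q(F)\ge\eta\,\mathbb E\,N(F)$. So $Z=Q(F)-\eta^2N(F)$ has $\mathbb EZ\ge(\eta-\eta^2)/20$.

Moreover $|Z|\le N(\Psi)$, and by convexity

$$\mathbb E\,N(\Psi)^2\le\sum_x\pi(x)\,\mathbb E\,e^{4\sigma\langle\mathbf g,\mathbf x\rangle-4\sigma^2}=e^{4\sigma^2}.$$

The lemma follows from $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2$. □

### 3.3. Reducing the Label Entropy

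Fix an even integer $t\ge2$. Let $\pi$ be a reversal-invariant distribution on the arcs of a multigraph. A *$\pi$-loop* is a random closed walk of length $t$, with a marked starting point, in which every step has distribution $\pi$. One exists, since we can walk back and forth on a single random arc. Let $\Phi(\pi)$ be the largest entropy of a $\pi$-loop.

We apply this definition to a flow $\pi$ on the graph of links, and also to its marginal $\bar\pi$ on the arcs of $G$. We will use the formula

$$\Phi(\pi)=\inf_a\big[\ln\operatorname{Tr}M_a^{\,t}-t\,\mathbb E_\pi\ln a\big].\tag{7}$$

Here $a$ ranges over positive reversal-invariant weights on the support of $\pi$, and $M_a$ is the weighted adjacency matrix.

To verify (7), let $\mu$ range over distributions on closed walks of length $t$ in the support of $\pi$, and let $\mu_1$ be the distribution of a uniformly chosen step. Averaging $\mu$ over rotations preserves $\mu_1$ and does not decrease entropy. Hence

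$$\Phi(\pi)=\max_\mu\inf_\theta\big[H(\mu)+t\langle\theta,\mu_1-\pi\rangle\big],$$

where $\theta$ ranges over real functions on the support of $\pi$. The minimax theorem lets us exchange the two operations. By the Gibbs variational principle, the maximum over $\mu$ is the bracket in (7) with $a=e^\theta$. That expression is convex in $\theta$ and unchanged by reversal, so reversal-invariant $\theta$ suffice.

The next lemma says that asking the labels to close up, along with the variables, costs little entropy.

**Lemma 9** *Let $\pi$ be a flow, and put $\iota=H(i\mid u)-H(i\mid e)=H(e\mid u)-H(e\mid x)$. Then $\iota\le D$, and*

$$\Phi(\bar\pi)\ge t\,H(e\mid u),\qquad\qquad\Phi(\pi)\ge\Phi(\bar\pi)+\ell-t(K+\iota).$$

PROOF: We have $\iota\le D$ because $H(e\mid u)\le\mathbb E\ln d_u$.

Let $b$ be any weighting of arcs as in (7). Test $M_b$ on the unit vector $(\sqrt{\pi(u)})_u$. Since $t$ is even, Jensen's inequality gives

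$$\tfrac1t\ln\operatorname{Tr}M_b^{\,t}\ge\ln\sum_{e:u\to v}b_e\sqrt{\pi(u)\pi(v)}\ge\mathbb E\ln b_e+H(e)-H(u).$$

By (7), this proves the first bound.

For the second, let $q=t/(t-1)$ and let $\|\cdot\|_q$ be the Schatten norm. For a symmetric matrix $Y$ indexed by variables, define a matrix indexed by states by

$$\mathcal T(Y)_{xy}=Y_{uv}\,\langle\mathbf x,\mathbf y\rangle\,(p_xp_y)^{1/(2q)},$$

where $u$ and $v$ are the variables of $x$ and $y$.

**Claim 10** $\|\mathcal T(Y)\|_q\le\|Y\|_q$.

PROOF: We use the Lieb–Thirring inequality [LT76]: for positive semidefinite $R,Z$ and $q\ge1$,

$$\operatorname{Tr}(R^{1/2}ZR^{1/2})^q\le\operatorname{Tr}(R^qZ^q).$$

Let $J$ be the matrix with columns $\mathbf e_u\otimes\mathbf x$, where $x=(u,i)$ and $\mathbf e_u$ is a standard basis vector. By the orthogonality constraints of (1), these columns are orthonormal. With $R=J\operatorname{diag}(p_x^{1/q})J^\top$ we have

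$$J\,\mathcal T(Y)J^\top=R^{1/2}(Y\otimes I)R^{1/2}.$$

So if $Y\succeq0$, then $\mathcal T(Y)\succeq0$ and

$$\operatorname{Tr}\mathcal T(Y)^q\le\operatorname{Tr}\big(R^q(Y^q\otimes I)\big)=\sum_xp_x(Y^q)_{uu}=\operatorname{Tr}Y^q.$$

For general $Y$ we have $\mathcal T(|Y|)\pm\mathcal T(Y)\succeq0$. Thus each vector $w$ of an orthonormal eigenbasis of $\mathcal T(Y)$ satisfies

$$|w^\top\mathcal T(Y)w|^q\le(w^\top\mathcal T(|Y|)w)^q\le w^\top\mathcal T(|Y|)^qw.$$

Summing over $w$ and applying the first case to $|Y|$ proves the claim. □

Given link weights $a$ as in (7), define arc weights

$$b_e=\sum_{\xi=(e,i)}a_\xi\,\rho_\xi\,(p_xp_y)^{1/(2q)},$$

where the sum is over the support of $\pi$. They are reversal-invariant and positive on the support of $\bar\pi$. They also satisfy $\operatorname{Tr}(M_bY)=\operatorname{Tr}(M_a\mathcal T(Y))$ for all symmetric $Y$. Claim 10 and the duality of Schatten norms give $\|M_b\|_t\le\|M_a\|_t$, that is, $\operatorname{Tr}M_b^{\,t}\le\operatorname{Tr}M_a^{\,t}$.

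Jensen's inequality for the distribution of $i$ given $e$ yields

$$\mathbb E\ln b_e\ \ge\ \mathbb E\ln a_\xi-K-\ell/q+H(i\mid e)\ =\ \mathbb E\ln a_\xi-K-\iota+\ell/t.$$

Consequently

$$\ln\operatorname{Tr}M_a^{\,t}-t\,\mathbb E\ln a\ \ge\ \big[\ln\operatorname{Tr}M_b^{\,t}-t\,\mathbb E\ln b\big]+\ell-t(K+\iota).$$

The bracket is at least $\Phi(\bar\pi)$ by (7). Taking the infimum over $a$ finishes the proof. □

**Lemma 11** *Given a flow $\pi$ with $D(\pi)+K(\pi)\le\delta$, where $\delta>0$, and an even $t\ge2$, we can compute in time $\mathrm{poly}(m,|U|,t)$ a list of flows, one of which has*

$$D\le3(\delta+L/t),\qquad K\le3\delta,\qquad\ell\le3(\delta t+2).$$

PROOF: Let $W$ be a $\pi$-loop with $H(W)\ge\Phi(\pi)-1$. Denote its states by $x_j=(u_j,i_j)$, with $x_t=x_0$, and the underlying arcs of $G$ by $e_0,\dots,e_{t-1}$. For a position $0\le j<t$ and a state $z$, let $\pi_{j,z}$ be the following flow: take the $j$-th link of $W$ conditioned on $x_0=z$, and reverse it if a fair coin shows heads. Our list consists of these flows.

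*Computing the list.* We need only the numbers $r_j(z,\xi)=\Pr[x_0=z\text{ and the }j\text{-th link is }\xi]$. They are nonnegative and obey these linear constraints:

- $\sum_zr_j(z,\xi)=\pi(\xi)$;
- the head marginal of $r_j(z,\cdot)$ equals the tail marginal of $r_{j+1}(z,\cdot)$;
- $r_0(z,\cdot)$ is supported on links leaving $z$, and $r_{t-1}(z,\cdot)$ on links entering $z$.

Every solution is realized by a $\pi$-loop that is Markov given $x_0$. Its entropy is $H(x_0)+\sum_jH(e_j\mid x_j,x_0)$, and no loop with the same numbers has more. This expression is concave in $r$, so we can maximize it within additive error 1 in polynomial time.

We now bound the averages of $\ell$, $K$ and $D$ over the flows $\pi_{j,z}$, for uniform $j$ and for $z$ distributed as $x_0$. Note that the average of the flows themselves is $\pi$.

*The average of $\ell$.* Let $h_j=H(i_j\mid u_j,x_0)$, so that $h_0=h_t=0$. For $0<j<t$, let $W_1=(e_0,\dots,e_{j-1})$ and $W_2=(e_j,\dots,e_{t-1})$. Sampling $(u_0,u_j)$, and then sampling $W_1$ and $W_2$ independently given this pair, produces a $\bar\pi$-loop. Hence

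$$H(u_0,u_j)+H(W_1\mid u_0,u_j)+H(W_2\mid u_0,u_j)\le\Phi(\bar\pi).$$

The constraints are injective and $W$ is closed. So $i_j$ is determined by $x_0$ and $W_1$, and it is also determined by $x_0$ and $W_2$. For $s=1,2$ this gives

$$H(W_s\mid x_0,x_j)=H(W_s\mid x_0,u_j)-h_j\le H(W_s\mid u_0,u_j)-h_j.$$

In addition, $H(x_0,x_j)\le H(u_0,u_j)+\ell(\pi)+h_j$. Since $x_0,W_1,W_2$ determine $W$,

$$H(W)\le H(x_0,x_j)+\sum_{s=1,2}H(W_s\mid x_0,x_j)\le\Phi(\bar\pi)+\ell(\pi)-h_j.$$

Comparing with Lemma 9, we get $h_j\le t(K(\pi)+\iota)+1\le\delta t+1$. The coin adds at most $\ln2$ to the conditional entropy, so the average of $\ell(\pi_{j,z})$ is at most $\delta t+2$.

*The average of $K$.* By linearity it equals $K(\pi)\le\delta$.

*The average of $D$.* The term $\mathbb E\ln d_u$ averages to its value under $\pi$. Conditioning on the coin shows that the average of $H(e\mid x)$ is at least

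$$\frac1{2t}\sum_j\big[H(e_j\mid x_j,x_0)+H(e_j\mid x_{j+1},x_0)\big]\ \ge\ \frac{H(W)-H(x_0)}t,$$

by the chain rule applied along the walk in each direction. The two bounds of Lemma 9 give

$$H(W)\ge t\,H_\pi(e\mid x)-tK(\pi)+\ell(\pi)-1,$$

while $H(x_0)\le\ln n+\ell(\pi)$. So the average of $D(\pi_{j,z})$ is at most $D(\pi)+K(\pi)+L/t\le\delta+L/t$.

Divide each of the three nonnegative quantities by the bound on its average, and add them. The sum has average at most 3, so it is at most 3 for some pair $(j,z)$. □

### 3.4. The General Case: Proof of Theorem 1

**Theorem 12** *Let $\delta>0$, and suppose that (1) has optimum at least $e^{-\delta}$. In randomized time $\mathrm{poly}(m,|U|,1/\delta)$ we can find, with high probability, a single-valued $F\ne0$ with $Q(F)\ge e^{-O(\lambda(\delta))}N(F)$.*

PROOF: After replacing $\delta$ by $2\delta$ to absorb the numerical error, we may assume that we have computed a solution of value at least $e^{-\delta}$. We apply Lemma 6 and then Lemma 11, round every flow in the list, and keep the function with the best ratio $Q/N$.

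*Case $\delta\le1/300$.* Let $t$ be the least even integer that is at least $\sqrt L/\delta$. Some flow in the list has

$$D\le6\delta\sqrt L,\qquad K\le3\delta\le1/100,\qquad\ell\le12\sqrt L.$$

Lemma 8 applies with $\sigma^2=400\sqrt L$ and $\Lambda=1206\,\delta\sqrt L$, and gives ratio $e^{-O(\delta\sqrt L)}$. It succeeds with probability at least $\delta^2e^{-O(\sqrt L)}$, so polynomially many trials suffice.

*Case $\delta>1/300$.* Let $t$ be the least even integer that is at least $\sqrt{L/\delta}$. Some flow in the list has

$$D+\ell\le6\sqrt{\delta L}+9\delta+6=O(\lambda(\delta)),$$

and we apply Lemma 7. □

With $U=V\times S$, Theorem 12 is a piece finder. Lemma 5 now gives Theorem 1.

## 4. Linear Unique Games

We look for a set $U$ of size independent of $k$ on which (1) still has a good solution. Consider a game of value at least $e^{-\delta}$, and fix an optimal assignment $A$ for the analysis. Call an arc *good* if $A$ satisfies it, and call a walk good if all its arcs are good. For a walk $W$ in $G$, let $f_W$ be the composition of the maps along it.

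**Lemma 13** *In time $\mathrm{poly}(m,1/\delta,e^\delta)$ we can sample, for each variable $r$, a set $\mathcal W_r$ of walks starting at $r$. With high probability there are then a variable $r$ and a set $T\subseteq V$ such that:*

1. *every $v\in T$ is the end of a good walk in $\mathcal W_r$;*
2. *some nonzero $\phi\ge0$ supported on $T$ satisfies $\sum_{\text{good arcs }u\to v}\phi(u)\phi(v)\ge e^{-2\delta}\sum_ud_u\phi(u)^2$.*

PROOF: Let $s$ be the least even integer that is at least $\ln(8m)/\delta$. Put $\beta=e^{-\delta s}/2$, so that $\beta\ge e^{-2\delta}/(16m)$. From each $r$ we sample $O(n\beta^{-1}\log m)$ random walks of length $s$, and we let $\mathcal W_r$ contain all their prefixes.

Let $M_{uv}$ be the number of good arcs from $u$ to $v$, divided by $\sqrt{d_ud_v}$. Let $w$ be the unit vector with $w_u=\sqrt{d_u/(2m)}$. A stationary random walk of length $s$ is good with probability

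$$w^\top M^sw\ge(w^\top Mw)^s\ge2\beta,$$

where we used that $s$ is even. So for some $r$, the walk from $r$ is good with probability at least $2\beta$.

Let $T$ consist of those $v$ for which, with probability at least $\beta/n$, the walk from $r$ has a good prefix ending at $v$. The first property then holds with high probability.

By a union bound over the variables outside $T$, the walk from $r$ is good and stays in $T$ with probability at least $\beta$. Let $M_T$ be $M$ with the entries outside $T\times T$ set to zero. The same probability equals $(M_T^sw)_r/w_r$, which is at most $\sqrt{2m}\,\|M_T\|^s$. Hence

$$\|M_T\|^s\ge e^{-\delta s}/\sqrt{8m}\ge e^{-2\delta s}.$$

Take a nonnegative top eigenvector of $M_T$ and divide its $u$-th entry by $\sqrt{d_u}$. This is the required $\phi$. □

PROOF: [Of Theorem 2] Let $r$, $T$ and $\phi$ be as in Lemma 13. For a label $a$, define

$$U_{r,a}=\{(v,f_W(a)):W\in\mathcal W_r\text{ ends at }v\}.$$

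This set has polynomial size. For each $v\in T$, fix a good walk $W_v\in\mathcal W_r$ ending at $v$. Call $a$ *useful* if the assignment $v\mapsto f_{W_v}(a)$ satisfies every good arc inside $T$.

If $a$ is useful, put the weight $\phi(v)$ on the state $(v,f_{W_v}(a))$ for each $v\in T$. This gives a single-valued function supported on $U_{r,a}$ with $Q\ge e^{-2\delta}N$, so Theorem 12 applies to $U_{r,a}$ with parameter $2\delta$. To get a piece finder it is therefore enough to list, for each starting variable, a set of candidate labels such that the list for $r$ contains a useful one. We try them all and keep the best output.

The label $A(r)$ is useful. For a general game we can thus list all $k$ labels, which gives the second statement of the theorem.

For a linear game, consider the affine maps $f_{W'}^{-1}\circ f_e\circ f_W$, where $W,W'\in\mathcal W_r$ and $e$ is an arc from the end of $W$ to the end of $W'$. Our candidates are $0$ and the fixed points of those maps that have exactly one fixed point. They can be computed with polynomially many field operations.

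If $A(r)$ is a candidate, we are done. Suppose it is not. For each good arc $e$ from $u$ to $v$ inside $T$, the map $f_{W_v}^{-1}\circ f_e\circ f_{W_u}$ fixes $A(r)$. It must then have a second fixed point, and so it is the identity. Hence every label is useful, and in particular $0$ is.

Subgames of a linear game are linear, so Lemma 5 completes the proof. □

## 5. $d$-to-$d$ Games

PROOF: [Of Theorem 3] View each constraint as a bipartite graph on two copies of $S$. Its maximum degree is at most $d$, and we may assume $d\le k$. By König's edge coloring theorem, it can be partitioned in polynomial time into $d$ matchings, some of which may be empty. Replace the constraint by the $d$ corresponding partial injections.

An assignment that satisfies the original constraint satisfies exactly one of the new ones, and any other assignment satisfies none of them. So the fraction satisfied by every assignment is divided by exactly $d$. The new game has the same $n$ variables and value at least $\nu/d$, where $\nu/d\le1/2$.

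Sections 2 and 3 allow partial injections. Part 2 of Theorem 1 therefore finds an assignment satisfying a $2^{-O(\sqrt{\log(d/\nu)\log(nd/\nu)})}$ fraction of the new constraints. It satisfies at least that fraction of the original ones. □
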